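# Classifying continuous-time processes of finite dimension by block operators and convex cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaeger described the distributions of processes $(X_t)_{t\ge0}$ with values in an arbitrary measurable space by five conditions on a family of linear operators. We determine all reduced solutions of these conditions on vector spaces of finite dimension, assuming neither continuity nor measurability in time. After time zero, the evolution operators are matrix exponentials and the observation operators are simultaneously diagonal. Nonnegativity amounts to the existence of compatible convex cones in the eigenspaces. Every such solution describes a process, which for $t>0$ is independent noise emitted by a finite-valued jump process.

In finite dimension we deduce that the operators can be decomposed without raising the dimension, and that stationary ergodic processes are exponentially $\psi$-mixing. For rational data and finitely many values, nonnegativity is decidable if the eigenspaces have dimension at most two, and undecidable if dimension four is allowed. In infinite dimension, a weaker noise representation holds when the predictors are separable in total variation.

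**key words:** stochastic processes, observable operator models, convex cones, rational arrival processes

## 1 Introduction.

In this article we classify the continuous-time processes that have an observable operator model (OOM) of finite dimension.

We work in the setting of Jaeger [9]. A process $(X_t)_{t\ge0}$ takes values in an arbitrary measurable space $(E,\mathfrak B)$. Consider the conditional distributions of $(X_{s+t})_{t\ge0}$, given finitely many observations made before time $s$, for all $s\ge0$. The dimension of their linear span is the *dimension* of the process. We first state the probabilistic content of our main result, and then the definition which gives it an algebraic form.

**Proposition 1** *Let $(X_t)_{t\ge0}$ have finite dimension $d$. Then there are $k\le d$ probability measures $\nu_1,\dots,\nu_k$ on $\mathfrak B$ and a process $(Y_t)_{t\ge0}$ with values in $\{1,\dots,k\}$, whose paths are right-continuous and jump finitely often in bounded intervals, such that $(X_t)_{t>0}$ has the same distribution as $(\xi_{t,Y_t})_{t>0}$. Here the variables $\xi_{t,i}$ have distribution $\nu_i$ and are independent of one another and of $Y$.*

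**Definition 1** *A* block model *consists of a real vector space $W=W_1\oplus\dots\oplus W_k$ of finite dimension with nonzero blocks $W_i$, a linear functional $\sigma$ and an operator $Q$ on $W$ with $\sigma Q=0$, distinct probability measures $\nu_1,\dots,\nu_k$ on $\mathfrak B$, and a countably additive map $m:\mathfrak B\to W$ with $\sigma m(E)=1$. Write $\Pi_i$ for the projection on $W_i$, and put*
$$Q_{ji}=\Pi_jQ|_{W_i},\qquad D(A)=\sum_i\nu_i(A)\Pi_i .$$
*The model is* positive *if there are closed convex cones $K_i\subseteq W_i$ such that*

* (K1) *$\sigma\ge0$ on every $K_i$,*
* (K2) *$\Pi_i m(A)\in K_i$ for all $i$ and $A\in\mathfrak B$,*
* (K3) *$e^{rQ_{ii}}K_i\subseteq K_i$ for $r>0$, and $Q_{ji}K_i\subseteq K_j$ for $j\ne i$.*

We shall see that the distributions of finite dimension are exactly those given, for $0<t_1<\dots<t_n$, by
$$P(X_0\in A_0,X_{t_1}\in A_1,\dots,X_{t_n}\in A_n)=\sigma D(A_n)e^{(t_n-t_{n-1})Q}\cdots D(A_1)e^{t_1Q}m(A_0)\tag{1}$$
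with a positive block model.

The main theorem of [9] (Proposition 8 there) lists five conditions for a family of operators to define consistent marginal distributions. It does not say which families satisfy them, and a cone version of its nonnegativity condition is left open. Our main result, Proposition 3, settles both matters in finite dimension. It also produces a process without any topological assumption on $E$. From it we obtain answers, for continuous time and finite dimension, to the three questions at the end of [9], on decomposition, ergodicity and decidability. Section 4 carries part of the result over to infinite dimension.

The earlier work falls into three groups.

The closest is the theory of *rational arrival processes*. Asmussen and Bladt [2] showed that point processes whose conditional distributions span a space of finite dimension have matrix-exponential descriptions. Bean, Nguyen, Nielsen and Peralta [4] define jump processes from block matrices and invariant sets, and our $Y$ is essentially a process of their kind. Peralta [14] recently showed that a rational arrival process with strictly positive densities need not have a finite Markov representation. These works start from a jump structure. What is new here is that finite dimension alone forces this structure, for arbitrary values and without regularity assumptions, and that independent noise is the only other ingredient.

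The second group concerns cones and matrix semigroups. The cone criterion in discrete time is due to Heller [8]. Doeblin [6] proved that semigroups of finite stochastic matrices are automatically continuous at positive times. This fails for general cones, since a circular cone can be rotated through a discontinuous additive function of time. We show that such motions cannot be observed. We also use the known fact that a cone-preserving map lying below the identity preserves each extreme ray. This argument is familiar from indecomposable cones [11] and from non-disturbing measurements [3].

The third group consists of the discrete-time answers to Jaeger's questions. Nonnegativity is undecidable [17], and ergodicity is characterized by a one-dimensional fixed space [15]. These results do not transfer directly, because continuous time restricts the operators much more severely.

## 2 Construction of processes from block models.

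We start with the easier direction.

**Proposition 2** *For every positive block model there is a process satisfying (1). For $t>0$ it can be taken in the form $X_t=\xi_{t,Y_t}$ of Proposition 1.*

**Proof.** *Step 1: an invariant cone.* The cone $K=K_1+\dots+K_k$ is closed and invariant under all $\Pi_i$. Write $Q=Q'+Q''$, where $Q'$ is the block diagonal part. By (K3), both $e^{rQ'}$ and $Q''$ preserve $K$ for $r\ge0$. Hence so do $e^{rQ''}$ and
$$e^{rQ}=\lim_n\big(e^{rQ'/n}e^{rQ''/n}\big)^n.$$

*Step 2: the jump process.* Fix $w\in K$. The numbers
$$\sigma\Pi_{i_n}e^{(t_n-t_{n-1})Q}\cdots\Pi_{i_1}e^{t_1Q}\Pi_{i_0}w\tag{2}$$
are nonnegative. They are consistent, since $\sum_i\Pi_i=I$ and $\sigma e^{rQ}=\sigma$. By Kolmogorov's theorem they are the marginals, at times $0,t_1,\dots,t_n$, of a measure of mass $\sigma w$ on $\{1,\dots,k\}^{[0,\infty)}$. For an integer $T$ and $0\le s<t\le T$, the set $\{Y_s\ne Y_t\}$ has measure
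$$\sum_{j\ne i}\sigma\Pi_je^{(t-s)Q}\Pi_ie^{sQ}w\le c\,(t-s),\tag{3}$$
with $c$ independent of $s,t$.

The number of changes of $Y$ along the grid $2^{-n}\mathbb Z\cap[0,T]$ is nondecreasing in $n$ and has integral at most $cT$. For almost every path it therefore stays bounded. The right limits along dyadic times then exist and form a right-continuous path with finitely many jumps in bounded intervals. By (3), passing to these limits does not change the marginals. We obtain a measure $P_w$ on the set of such paths. For every event $H$, the map $w\mapsto P_w(H)$ is Borel on $K$, by (2) and the monotone class theorem.

*Step 3: the observations.* By the Radon–Nikodym theorem, $m(A)=\int_Aw(x)\,\lambda(dx)$ for a finite measure $\lambda$ and an integrable $w:E\to W$. All $m(A)$ lie in $K$, and $K$ is a countable intersection of closed half-spaces through the origin. So we may assume $w(x)\in K$ for all $x$.

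Give $(X_0,Y)$ the distribution $\lambda(dx)P_{w(x)}(dy)$, which has mass $\sigma m(E)=1$. Adjoin independent variables $\xi_{t,i}$ with distributions $\nu_i$. This is possible because products of arbitrary probability spaces exist. Put $X_t=\xi_{t,Y_t}$ for $t>0$. Conditioning on $Y_{t_1},\dots,Y_{t_n}$ and summing over their values gives (1). □

## 3 OOMs of finite dimension in continuous time.

We use the word notation of [9]. A word $\bar a=(A_0,r_0)\dots(A_n,r_n)$, with $A_j\in\mathfrak B$ and $r_j>0$, denotes the cylinder
$$\{X_0\in A_0,\ X_{r_0}\in A_1,\ \dots,\ X_{r_0+\dots+r_{n-1}}\in A_n\}.$$
The empty word $\varepsilon$ denotes the sure event.

A *structure* $(V,\sigma,(\tau_{(A,r)}),v_0)$ consists of a real vector space, a linear functional, a family of linear operators and a vector. Put $\tau_{\bar a}=\tau_{(A_n,r_n)}\cdots\tau_{(A_0,r_0)}$, $\tau_\varepsilon=I$ and $\mu_r=\tau_{(E,r)}$. Jaeger's conditions are:

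1. $\sigma v_0=1$,
2. $\sigma\mu_r=\sigma$ for all $r>0$,
3. $\sigma\tau_{\bar a}v_0\ge0$ for all words $\bar a$,
4. $A\mapsto\tau_{(A,r)}$ is countably additive for all $r>0$,
5. $\tau_{(A,r+s)}=\mu_s\tau_{(A,r)}$ for all $A$ and $r,s>0$.

In [9], $\sigma$ is the sum of coordinates in a basis. Every nonzero functional has this form. In condition 5 we use the order of factors proved in Proposition 7 of [9]; the order printed in Proposition 8 there is reversed.

A structure of finite dimension is *reduced* if the vectors $\tau_{\bar a}v_0$ span $V$ and the functionals $\sigma\tau_{\bar a}$ span its dual. To reduce a structure, let $R$ be the span of these vectors, let $N\subseteq R$ be the common kernel of these functionals, and pass to $R/N$. This preserves conditions 1–5 and all numbers $\sigma\tau_{\bar a}v_0$.

Every process has a *canonical* structure. Its space is spanned by the functions $\bar a\mapsto P(\bar b\bar a)$, and
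$$(\tau_av)(\bar a)=v(a\bar a),\qquad\sigma v=v(\varepsilon),\qquad v_0=P.\tag{4}$$
It satisfies $\sigma\tau_{\bar a}v_0=P(\bar a)$. For a process of dimension $d<\infty$ it is reduced and has dimension $d$.

**Proposition 3** *For a reduced structure of finite dimension with $\sigma v_0=1$, the following are equivalent.*

*(a) Conditions 1–5 hold.*

*(b) There is a positive block model on a subspace $W\subseteq V$, with functional $\sigma|_W$, such that*
$$V=W+\mathbb Rv_0,\qquad\tau_{(A,r)}|_W=e^{rQ}D(A),\qquad\tau_{(A,r)}v_0=e^{rQ}m(A).\tag{5}$$

*(c) There is a process with $P(\bar a)=\sigma\tau_{\bar a}v_0$ for all words $\bar a$.*

*Up to the numbering of the blocks, at most one block model with functional $\sigma|_W$ satisfies (5).*

**Proof.** (b) implies (c) by Proposition 2.

Assume (c). Conditions 1 and 3 are clear. Condition 2 becomes an identity between probabilities when applied to $\tau_{\bar a}v_0$. The same holds for conditions 4 and 5 when they are placed between $\sigma\tau_{\bar b}$ and $\tau_{\bar a}v_0$. Since the structure is reduced, (a) follows.

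For uniqueness, (5) forces $W=\mu_rV$ and $e^{rQ}=\mu_r|_W$. It then determines $D$ and $m$. As the $\nu_i$ are distinct, the blocks are the joint eigenspaces of the $D(A)$.

It remains to derive (b) from (a).

*Step 1: we separate observation from evolution.* Let $d=\dim V$. For any operator $T$ on $V$, all powers $T^n$ with $n\ge d$ have the same range. Taking $T=\mu_{r/d}$ gives $\mu_{nr}V=\mu_rV$ for all $n\ge1$. The ranges $\mu_rV$ decrease as $r$ grows, so they all equal one subspace $W$. The restrictions $M_r=\mu_r|_W$ map $W$ onto itself and are thus invertible.

The operator $\tau_{(A,r)}=\mu_{r/2}\tau_{(A,r/2)}$ has its range in $W$. By condition 5, the map $\eta_A=M_r^{-1}\tau_{(A,r)}:V\to W$ does not depend on $r$. It is countably additive in $A$, and
$$\tau_{(A,r)}=\mu_r\eta_A,\qquad\eta_E|_W=I.\tag{6}$$
The vectors $\tau_{\bar a}v_0$ with $\bar a\ne\varepsilon$ lie in $W$. They span $W$, since they include all $\mu_r\tau_{\bar b}v_0$. Hence $V=W+\mathbb Rv_0$. Put $D(A)=\eta_A|_W$ and $m(A)=\eta_Av_0$. Conditions 1 and 2 give $\sigma m(E)=1$.

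*Step 2: we construct a cone with a compact base.* Let $K$ be the closed convex cone generated by the $\tau_{\bar a}v_0$ with $\bar a\ne\varepsilon$. It spans $W$, it is invariant under all $\tau_{(A,r)}$, and $\sigma\ge0$ on it. From $\sigma\tau_{(A,r)}+\sigma\tau_{(E\setminus A,r)}=\sigma$ we get by induction
$$0\le\sigma\tau_{\bar a}v\le\sigma v\qquad(v\in K).$$
The functionals $\sigma\tau_{\bar a}$ span the dual space. Therefore $\sigma>0$ on $K\setminus\{0\}$, and $B=\{v\in K:\sigma v=1\}$ is compact. By Minkowski's theorem $B$ is the convex hull of its extreme points. These points generate $K$ and span $W$. Since $M_rB\subseteq B$, the family $(M_r)_{r>0}$ is bounded.

*Step 3: the limits at time zero form a group.* Let $G$ be the set of all limits of convergent sequences $M_{r_n}$ with $r_n\to0$. It is nonempty, compact and closed under products. Every $g\in G$ commutes with all $M_r$ and satisfies $gB\subseteq B$ and $\sigma g=\sigma$.

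Let $g=\lim M_{r_n}$. Passing to a subsequence in $M_{r_n}M_{1-r_n}=M_1$ shows that $g$ is invertible. Choose exponents with $n_{j+1}\ge n_j+2$ such that $g^{n_j}$ converges in $G$. Its limit is invertible, so $g^{n_{j+1}-n_j-1}\to g^{-1}$. Thus $G$ is a group. Moreover, $g$ has a $p$-th root in $G$ for every $p\ge1$, namely any limit point of $M_{r_n/p}$.

In particular, $M_{r_n}\to I$ for some sequence $r_n\to0$. Then $\eta_A=\lim\tau_{(A,r_n)}$ by (6), whence
$$D(A)K\subseteq K,\qquad m(A)\in K.\tag{7}$$

*Step 4: the observation operators are diagonal.* Let $x$ be an extreme point of $B$. In $x=D(A)x+D(E\setminus A)x$ both summands lie in $K$, so both are nonnegative multiples of $x$. Thus
$$D(A)x=\nu_x(A)\,x,$$
where $\nu_x(A)=\sigma D(A)x$ is a probability measure.

Joint eigenspaces belonging to different measures are linearly independent. So only finitely many measures $\nu_1,\dots,\nu_k$ occur, and $W$ is the direct sum of their joint eigenspaces $W_i$. Hence $D(A)=\sum_i\nu_i(A)\Pi_i$. Every extreme point of $B$ lies in a single block, so
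$$\Pi_iK=K\cap W_i=:K_i.$$
These cones are closed. They satisfy (K1) and, by (7), also (K2).

*Step 5: the group is trivial.* Let $\mathcal Z$ be the algebra of operators on $W$ for which every extreme point of $B$ is an eigenvector. It contains all $D(A)$. In a basis consisting of extreme points, $\mathcal Z$ is a unital algebra of real diagonal matrices. It is therefore spanned by its minimal idempotents, of which there is a finite number $l$.

Each $g\in G$ maps $B$ bijectively onto itself and so permutes its extreme points. Consequently $g\mathcal Zg^{-1}=\mathcal Z$, and conjugation defines an action of $G$ on the $l$ minimal idempotents. By Step 3 we can write $g=h^{l!}$ with $h\in G$. Hence $g$ fixes each of these idempotents and commutes with $\mathcal Z$.

It follows that $g$ commutes with every $\tau_{(A,r)}|_W=M_rD(A)$. For all words $\bar a$ and all $w\in W$,
$$\sigma\tau_{\bar a}\,gw=\sigma g\,\tau_{\bar a}w=\sigma\tau_{\bar a}w .$$
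The structure is reduced, so $gw=w$. Thus $G=\{I\}$.

*Step 6: we obtain the generator.* The bounded family $(M_r)$ has only the limit point $I$ as $r\to0$, so it converges to $I$. A matrix semigroup with this property has the form $M_r=e^{rQ}$. Condition 2 gives $\sigma Q=0$, and (6) gives (5). Finally, on $W_i$ we have
$$e^{rQ_{ii}}=\lim_n(\Pi_iM_{r/n})^n,\qquad Q_{ji}=\lim_{r\downarrow0}r^{-1}\Pi_jM_r\quad(j\ne i).$$
All operators on the right preserve $K$, which proves (K3). □

Proposition 1 follows by applying Propositions 3 and 2 to the canonical structure. Conversely, a process given by (1) has dimension at most $\dim W+1$, since the functions $P(\bar b\,\cdot)$ with $\bar b\ne\varepsilon$ lie in a linear image of $W$.

We collect three consequences. The first was known for invertible $\mu_r$ [9, Section 5]. By a *hidden Markov process* we mean one of the form $\xi_{t,Y_t}$, where $Y$ is a time-homogeneous Markov jump process with finitely many states. Its emission distributions need not be distinct.

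**Proposition 4** *Let $(X_t)_{t\ge0}$ have finite dimension $d$.*

1. *Its canonical structure has a decomposition $\tau_{(A,r)}=\mu_r\eta_A$ on the same vector space.*
2. *If $E$ is a separable metric space with its Borel sets and the process is right-continuous in probability, then one set of at most $d$ points carries the distributions of all $X_t$, $t>0$.*
3. *If all blocks have dimension at most two, then $(X_t)_{t>0}$ is distributed as a hidden Markov process with at most $d$ states. This is always the case when $d\le3$.*

**Proof.** *1.* This is (6).

*2.* For $t,\delta>0$, the probability that $\operatorname{dist}(X_t,X_{t+h})>\delta$ tends, as $h\downarrow0$, to
$$\sum_iP(Y_t=i)\,(\nu_i\otimes\nu_i)\{\operatorname{dist}>\delta\}.$$
This limit must vanish. So $\nu_i$ is a point mass whenever $P(Y_t=i)>0$ for some $t>0$.

*3.* The cone $K_i$ from Step 4 has a compact base and spans $W_i$. If $\dim W_i\le2$, it is generated by a basis of $W_i$ on which $\sigma=1$. In the union of these bases, $K$ is the nonnegative orthant, the $e^{rQ}$ are stochastic matrices and the $D(A)$ are diagonal. Then (1), with $A_0=E$, is the formula for a hidden Markov process.

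If $k=1$, all functionals $\sigma\tau_{\bar a}|_W$ are multiples of $\sigma|_W$, so $\dim W=1$. If $k\ge2$ and $d\le3$, no block has dimension above two. □

**Remark 1** In discrete time there are processes of dimension three that are not hidden Markov [10]. In continuous time the first examples have dimension four. We adapt a standard example from the theory of phase-type distributions (cf. [13]).

Let $U$ have density $f(t)=2e^{-t}(1-\cos t)$ on $(0,\infty)$, and let $X_t=1_{\{t\ge U\}}$. The translates of $f$ span three dimensions, and the constant path $1$ adds a fourth. In a hidden Markov representation, letting $t\downarrow s$ in $P(X_s=1,X_t=0)=0$ shows that every reachable state emits a fixed symbol. Then $f(t)$ is a fixed nonnegative combination of state probabilities, each of which is positive for all $t>0$ or for none. This contradicts $f(2\pi)=0$.

## 4 Distributions of infinite dimension.

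Two examples show that finite dimension is needed in Proposition 3.

**Remark 2** *Continuity can fail in countable dimension.* Let $U$ be uniform on $[0,2\pi)$ and let $f:\mathbb R\to\mathbb R$ be additive. Given $U$, let the $X_t\in\{-1,1\}$ be independent with means $\cos(U+f(t))$. This process is stationary. Given a cylinder event, $U$ has a trigonometric polynomial as its density, so the dimension is at most countable. For $t>0$, the mean of $X_0X_t$ is $\frac12\cos f(t)$. This is discontinuous on $(0,\infty)$ if $f(1)=0$ and $f(\sqrt2)=\pi$.

**Remark 3** *In infinite dimension, conditions 1–5 need not define measures.* We use the classical device of sets of full outer measure (cf. [1]). Let $E=[0,1]$, and let $S$ and $E\setminus S$ both have outer Lebesgue measure one. Let $\mathfrak B$ consist of the sets $A=(A'\cap S)\cup(A''\setminus S)$ with $A',A''$ Borel. Here $A'$ and $A''$ are determined by $A$ up to null sets.

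Assign to a cylinder $\{X_{t_j}\in A_j\text{ for all }j\}$ the Lebesgue measure of
$$\bigcap_{t_j<1}A_j'\ \cap\ \bigcap_{t_j\ge1}A_j''.$$
Construction (4), applied to these numbers, satisfies conditions 1–5. The sums in condition 4 converge pointwise on words, as in the proof of Proposition 7 of [9]. But a joint distribution of $(X_0,X_1)$ would give mass one to $S\times(E\setminus S)$. It would also give mass one to $\bigcup_jI_j\times I_j$ for every finite partition into intervals, and hence to the diagonal. This is impossible.

Thus Proposition 8 of [9] requires a further hypothesis: the countable common refinement in Step 1.1.2 of its proof need not exist. We have not used that proposition.

Part of Proposition 1 does survive. Take $\Omega=E^{[0,\infty)}$ with its product σ-algebra $\mathfrak A$, coordinates $X_t$ and shifts $\theta_s$. Let $\mathfrak A_I$ be generated by the $X_t$ with $t\in I$. For $s>0$ and $F\in\mathfrak A_{<s}$ define the *predictor*
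$$\mathfrak g_{s,F}(H)=P(F\cap\theta_s^{-1}H)\qquad(H\in\mathfrak A).$$
Let $\mathfrak G_s$ be the closed linear span of these measures for fixed $s$, in the total variation norm. Let $\mathfrak G$ be the closed span of $P$ and all $\mathfrak G_s$. Events can be approximated by finite disjoint unions of cylinders, so $\mathfrak G$ is the closure of the canonical space. In particular it is separable when the process has finite or countable dimension.

**Definition 2** *For $t>0$, the* germ *$\mathfrak H_t$ is the σ-algebra of events which, for every $\delta\in(0,t)$, agree almost surely both with an event of $\mathfrak A_{(t-\delta,t)}$ and with an event of $\mathfrak A_{(t,t+\delta)}$. The process is* local at $t$ *if $P(X_t\in A\mid\mathfrak A_{\ne t})$ is $\mathfrak H_t$-measurable for every $A\in\mathfrak B$.*

Locality means that, given the germ, $X_t$ is independent of all other observations. The germ thus takes over the role of $Y_t$. Conditional independence of a continuum of variables given a countably generated σ-algebra was studied by Hammond and Sun [7], for almost all tuples of indices. Here the order of time gives stronger conclusions.

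**Proposition 5** *Let $(X_t)_{t\ge0}$ be any process.*

1. *All $\mathfrak G_s$ are separable if and only if the $X_t$ are conditionally independent given some countably generated $\mathfrak C\subseteq\mathfrak A$. In this case the process is local at all but countably many $t>0$.*
2. *If $\mathfrak G$ is separable, the process is local at every $t>0$.*
3. *If $\dim\mathfrak G_t=n<\infty$, then $\mathfrak H_t$ is generated, up to null sets, by at most $n$ atoms.*

**Proof.** *1.* If $\mathfrak C$ exists, then $\mathfrak g_{s,F}(H)=\int_{\theta_s^{-1}H}P(F\mid\mathfrak C)\,dP$. So the predictors at time $s$ lie in a continuous image of the separable space $L^1(\mathfrak C)$.

Conversely, let all $\mathfrak G_s$ be separable. For rational $q>0$, the functions $P(F\mid\mathfrak A_{\ge q})$ with $F\in\mathfrak A_{<q}$ form a separable subset of $L^1$, since their distances are those of the corresponding predictors. A measurable real function depends on only countably many events of the form $\{X_t\in A\}$. We can therefore choose one countable family of such events with the following property. For every $q$, all the above functions have versions measurable for the σ-algebra $\mathfrak C_{\ge q}$ generated by the chosen events with $t\ge q$.

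Thus $\mathfrak A_{<q}$ and $\mathfrak A_{\ge q}$ are conditionally independent given $\mathfrak C_{\ge q}$. Let $\mathfrak C$ be generated by the whole family. Since $\mathfrak C_{\ge q}\subseteq\mathfrak C\subseteq\mathfrak A_{<q}\vee\mathfrak C_{\ge q}$, they are also conditionally independent given $\mathfrak C$. Separating finitely many times by rationals shows that all $X_t$ are conditionally independent given $\mathfrak C$.

For $t$ outside the countable set of times used in this family, we have $\mathfrak C\subseteq\mathfrak A_{\ne t}$, and hence $P(X_t\in A\mid\mathfrak A_{\ne t})=P(X_t\in A\mid\mathfrak C)$. Suppose that locality fails on an uncountable set $T$ of such times. For each $t\in T$ choose $A_t$ such that $Z_t=P(X_t\in A_t\mid\mathfrak C)$ is not $\mathfrak H_t$-measurable.

We use W. H. Young's classical argument on one-sided limit values. For each member $O$ of a countable base of $L^2(\mathfrak C)$, only countably many points of $\{t\in T:Z_t\in O\}$ are isolated in that set from the left or from the right. Choose $t\in T$ outside all these exceptions. Then there are distinct $s_j\in T$ with $s_j\uparrow t$ and $Z_{s_j}\to Z_t$. The variables $1_{A_{s_j}}(X_{s_j})-Z_{s_j}$ are orthogonal and bounded by one, so
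$$\frac1n\sum_{j=1}^n1_{A_{s_j}}(X_{s_j})\longrightarrow Z_t\quad\text{in }L^2.$$
Omitting finitely many terms does not change the limit. Hence $Z_t$ has an $\mathfrak A_{(t-\delta,t)}$-measurable version for every $\delta$. The same argument applies from the right. So $Z_t$ is $\mathfrak H_t$-measurable, a contradiction.

*2.* Choose normalized predictors $g_1,g_2,\dots$ whose closed span contains all predictors. Form an auxiliary process by drawing a label $J=n$ with probability $2^{-n}$, then drawing a path from $g_n$, and recording $J$ as part of the observation at time $0$. Its predictors at positive times are norm-convergent sums of multiples of predictors of $X$. They lie in $\mathfrak G$, so part 1 applies.

Given $t>0$, choose $u\in(0,t)$ at which the auxiliary process is local. Fix $A$ and $0<\delta<u$. There are bounded functions $Z^-$ and $Z^+$, measurable for $\mathfrak A_{(u-\delta,u)}$ and $\mathfrak A_{(u,u+\delta)}$ respectively, such that
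$$g(\{X_u\in A\}\cap H)=\int_HZ^\pm\,dg\qquad(H\in\mathfrak A_{\ne u})$$
for all $g=g_n$. The same functions serve for every $n$, because $\{J=n\}$ is an event at time $0$. By linearity and continuity the identity holds for all $g=\mathfrak g_{t-u,F}$.

The sets $F\cap\theta_{t-u}^{-1}H$ are closed under intersection and generate $\mathfrak A_{\ne t}$. Therefore both functions $Z^\pm\circ\theta_{t-u}$ are versions of $P(X_t\in A\mid\mathfrak A_{\ne t})$. Since $\delta$ can be arbitrarily small, the process is local at $t$.

*3.* Take finitely many disjoint events of positive probability in $\mathfrak H_t$. Up to null sets, write the $j$-th one both as $F_j\in\mathfrak A_{<t}$ and as $\theta_t^{-1}H_j$. The matrix $(\mathfrak g_{t,F_i}(H_j))$ is diagonal and invertible, so there are at most $n$ of these events. □

Parts 1 and 3 cover time-inhomogeneous processes for which each $\mathfrak G_t$ has finite dimension, even without a common bound. Exceptional times can occur in part 1: let $X_1=X_2$ be a fair bit, and let $X_t=0$ otherwise.

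## 5 Stationary processes.

We now relate the ergodic properties of a process to its evolution operators. A stationary process is *ergodic* if every event that is almost surely invariant under each $\theta_t$ has probability $0$ or $1$. The equivalence of (a) and (b) below is the analogue of a theorem in [15]. Their equivalence with (c) fails in discrete time, as periodic Markov chains show.

**Proposition 6** *Let $(X_t)_{t\ge0}$ be stationary and of finite dimension, and let $Q$ belong to its canonical structure. Every nonzero eigenvalue of $Q$ has negative real part, and the following are equivalent.*

*(a) The process is ergodic.*

*(b) $\dim\ker Q=1$.*

*(c) There are $c,\gamma>0$ such that, for all $s,t>0$, $F\in\mathfrak A_{<s}$ and $H\in\mathfrak A$,*
$$|P(F\cap\theta_{s+t}^{-1}H)-P(F)P(H)|\le c\,e^{-\gamma t}P(F)P(H).$$

**Proof.** Identify $V$ with $\mathfrak G$. Then $v_0=P$, $\sigma v=v(\Omega)$ and $\mu_tv=v\circ\theta_t^{-1}$. Stationarity gives $\mu_tv_0=v_0$, so $V=W$ and $\mu_t=e^{tQ}$. It also gives $0\le\mathfrak g_{s,F}\le P$. Thus all $v\in V$ have bounded densities, and by equivalence of norms
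$$|v(H)|\le c_0\|v\|\,P(H).\tag{8}$$

Fix $h>0$. For $|z|=1$ let $L_z$ be the space of bounded measurable complex functions, modulo null sets, with $f\circ\theta_h=zf$. For bounded $f$ put $\phi_f(v)=\int f\,dv$. We claim that $f\mapsto\phi_f$ maps $L_z$ bijectively onto the complex-valued functionals $\phi$ with $\phi\mu_h=z\phi$.

For injectivity, let $f\in L_z$ and $\phi_f=0$. Then $z^n\int_Ff\,dP=\phi_f(\mathfrak g_{nh,F})=0$ for all $n$ and $F\in\mathfrak A_{<nh}$, so $f=0$. For surjectivity, write $\phi=\phi_{f_0}$ with $f_0$ bounded, which is possible because $V$ has finite dimension. The averages $\frac1n\sum_{j<n}z^{-j}f_0\circ\theta_{jh}$ all represent $\phi$. By the mean ergodic theorem they converge in $L^2$ to an element of $L_z$, which represents $\phi$ too.

Suppose that $Q$ has an eigenvalue $i\omega$ with real $\omega\ne0$. Choose $h$ such that $z=e^{i\omega h}$ is not a root of unity. By the claim there is a nonzero $f\in L_z$. Its powers $f^p$ are nonzero elements of $L_{z^p}$. By the claim again, every $z^p$ is an eigenvalue of $\mu_h$, which is impossible in finite dimension.

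Since $\|\mu_t\|\le1$, no eigenvalue of $Q$ has positive real part, and the eigenvalue $0$ is semisimple. This proves the first assertion. It also shows that $\mu_t$ converges exponentially fast to a projection $\mu_\infty$ onto $\ker Q$.

(a) ⟹ (b). Let $\phi Q=0$ and write $\phi=\phi_f$ with $f\in L_1$. For every $t$, the function $f\circ\theta_t\in L_1$ represents $\phi\mu_t=\phi$, so it equals $f$. By ergodicity $f$ is constant, and $\phi$ is a multiple of $\sigma$.

(b) ⟹ (c). Here $\mu_\infty v=(\sigma v)P$. The difference in (c) is the value of the measure $(\mu_t-\mu_\infty)\mathfrak g_{s,F}$ on $H$. Apply (8) and $\|\mathfrak g_{s,F}\|=P(F)$.

(c) ⟹ (a). An invariant event is independent of every cylinder, hence of itself. □

## 6 Deciding nonnegativity.

Proposition 3 gives continuous-time OOMs with finitely many values a finite description, so we can ask for an algorithm that tests condition 3.

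An *input* consists of a finite set $E$, a space $V=\bigoplus_iW_i$ with $W_i=\mathbb R^{d_i}$, distinct rational probability vectors $\nu_i$, and rational $\sigma,Q,v_0$ with $\sigma Q=0$ and $\sigma v_0=1$. We put $\tau_{(A,r)}=e^{rQ}D(A)$ and $m(A)=D(A)v_0$. Conditions 1, 2, 4 and 5 then hold automatically.

**Proposition 7**

1. *Condition 3 is decidable for inputs with all $d_i\le2$.*
2. *There are fixed $\sigma$, $Q$ and $(\nu_i)$, with $E=\{0,1\}$ and all $d_i\le4$, for which it is undecidable whether a given rational $v_0$ satisfies condition 3.*

**Proof.** We first look at the reduction $R/N$ of an input. The space $R$ is the smallest subspace containing $v_0$ that is invariant under $Q$ and all $D(A)$. The space $N$ is the largest subspace of $R\cap\ker\sigma$ invariant under these operators. Both can be computed by rational linear algebra.

Since the $\nu_i$ are distinct, each $\Pi_i$ is a polynomial in the $D(A)$. Hence $R/N$ inherits a block model, whose blocks are the nonzero spaces $(R\cap W_i)/(N\cap W_i)$. The numbers
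$$\sigma Q_{i_ni_{n-1}}\cdots Q_{i_1i_0}\Pi_{i_0}v_0\qquad(i_j\ne i_{j-1})\tag{9}$$
are unchanged by the reduction. If condition 3 holds, the inherited block model is positive by Proposition 3, and so all numbers (9) are nonnegative.

*1.* Reduce the input. If condition 3 holds, the proof of Proposition 4 (3) gives a basis of vectors from the blocks in which $\sigma$ is the coordinate sum, $v_0$ is nonnegative, and $Q$ has nonnegative off-diagonal entries. Conversely, such a basis clearly implies condition 3. Its existence is a first-order statement about real numbers, and is decidable by Tarski's theorem [16].

*2. Step 1: a graph.* By Minsky [12, Section 14.2], there is a fixed program acting on one positive integer $n$ whose set of halting inputs is undecidable. Its instructions either multiply by a constant $c$, or branch on divisibility by $c$ and divide when possible.

We simulate it by a finite directed graph whose edges act on $(x,y)\in\mathbb Z^2$. Each edge either adds a fixed vector, or tests $x=0$, or tests $y=0$. A path is *legal* if all its tests are true. Write $(a,b)^*$ for a loop that adds $(a,b)$, and $\mathsf T$ for the sequence "test $x=0$, $(1,-1)^*$, test $y=0$". Starting from $(n,0)$:

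* $(-1,c)^*\,\mathsf T$ leads legally to $(cn,0)$ and nowhere else;
* $(-c,1)^*\,\mathsf T$ can be passed legally exactly if $c\mid n$, and then leads to $(n/c,0)$;
* for $0<\rho<c$, the sequence $(-\rho,\rho)(-c,c)^*\,\mathsf T$ can be passed legally exactly if $n\equiv\rho\pmod c$, and then leads to $(n,0)$.

Replace the instructions by these pieces, and replace halting by $(-1,0)^*$ followed by a final vertex $f$. The program halts on $n$ exactly if some legal path from the initial vertex, started with $(n,0)$, reaches $f$ with $(0,0)$. By inserting edges that add $(0,0)$, we remove self-loops and parallel edges.

*Step 2: linear maps for the edges.* We turn a test for zero into a test of sign by squaring, a familiar device for weighted automata (cf. [5]). Give each vertex $i$ a block $\mathbb R^4$ with coordinates $(u,x,y,z)$ and $\sigma=u+z$. For an edge $i\to j$ adding $(a,b)$, put
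$$Q_{ji}(u,x,y,z)=\big(u,\ x+au,\ y+bu,\ z+2ax+2by+(a^2+b^2)u\big).$$
For a test edge, let $Q_{ji}$ set the tested coordinate to zero and keep the other three.

Along any path, $(1,n,0,n^2)$ is carried to an integer vector $(1,x,y,z)$. The defect $z-x^2-y^2$ starts at zero. Additions leave it unchanged, and a test increases it by the square of the tested coordinate. Hence $z\ge x^2+y^2$, and $z=0$ holds exactly if the path is legal and ends with $(0,0)$. Otherwise $z\ge1$.

*Step 3: the input.* Add two blocks $W_\alpha=W_\beta=\mathbb R$, on which $\sigma$ is the identity and $Q$ vanishes. For vertices $i$ put
$$Q_{\alpha f}=z-u,\qquad Q_{ii}=-\lambda I,\qquad Q_{\beta i}=\lambda\sigma-\sum_{j\ne i,\beta}\sigma Q_{ji},$$
and let all remaining blocks of $Q$ be zero. Then $\sigma Q=0$. On vectors with $u=1$ and $z\ge x^2+y^2$, every coordinate has modulus at most $u+z$. So one sufficiently large integer $\lambda$, independent of $n$, makes all $Q_{\beta i}$ nonnegative on these vectors. Choose distinct rational $\nu_i$ on $\{0,1\}$ for all blocks, and place $v_0=(1,n,0,n^2)/(1+n^2)$ in the block of the initial vertex.

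If the program halts on $n$, one of the numbers (9), ending in $\alpha$, equals $-1/(1+n^2)$. So condition 3 fails.

If it does not halt, let $K_i$ be the closed convex cone generated by all vectors that reach vertex $i$ from $v_0$, and let $K_\alpha=K_\beta=[0,\infty)$. Then $z-u\ge0$ on $K_f$, and (K1)–(K3) hold. Condition 3 follows from Proposition 2. □

## 7 Conclusion.

In continuous time an observation can be repeated after an arbitrarily short interval. In finite dimension this forces the observation operators to preserve every extreme ray of the cone of predictors. The block form, the continuity of the evolution and the hidden jump process all follow from this fact. The value space enters only through the measures $\nu_1,\dots,\nu_k$ and through the observation at time zero.

Two questions are not answered here:

* Is condition 3 decidable when all blocks have dimension at most three? This is the only bound on the block dimension that Proposition 7 leaves open.
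* Is there an algebraic classification in countable dimension? Proposition 5 gives a noise representation there, but Remark 2 shows that new kinds of evolution appear.

## References

[1] E. Sparre Andersen and B. Jessen. On the introduction of measures in infinite product sets. *Danske Vid. Selsk. Mat.-Fys. Medd.*, 25(4), 1948.

[2] S. Asmussen and M. Bladt. Point processes with finite-dimensional conditional probabilities. *Stochastic Processes and their Applications*, 82:127–142, 1999.

[3] J. Barrett. Information processing in generalized probabilistic theories. *Physical Review A*, 75:032304, 2007.

[4] N.G. Bean, G.T. Nguyen, B.F. Nielsen, and O. Peralta. RAP-modulated fluid processes: first passages and the stationary distribution. *Stochastic Processes and their Applications*, 149:308–340, 2022.

[5] V.D. Blondel and V. Canterini. Undecidable problems for probabilistic automata of fixed dimension. *Theory of Computing Systems*, 36:231–245, 2003.

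[6] W. Doeblin. Sur l'équation matricielle $A^{(t+s)}=A^{(t)}A^{(s)}$ et ses applications aux probabilités en chaîne. *Bulletin des Sciences Mathématiques*, 62:21–32, 1938.

[7] P.J. Hammond and Y. Sun. The essential equivalence of pairwise and mutual conditional independence. *Probability Theory and Related Fields*, 135:415–427, 2006.

[8] A. Heller. On stochastic processes derived from Markov chains. *Annals of Mathematical Statistics*, 36:1286–1291, 1965.

[9] H. Jaeger. Characterizing distributions of stochastic processes by linear operators. GMD Report 62, GMD, Sankt Augustin, 1999.

[10] H. Jaeger. Observable operator models for discrete stochastic time series. *Neural Computation*, 12(6):1371–1398, 2000.

[11] R. Loewy and H. Schneider. Indecomposable cones. *Linear Algebra and its Applications*, 11:235–245, 1975.

[12] M.L. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

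[13] C.A. O'Cinneide. Characterization of phase-type distributions. *Stochastic Models*, 6(1):1–57, 1990.

[14] O. Peralta. Rational arrival processes with strictly positive densities need not be Markovian. arXiv:2603.28047, 2026.

[15] A. Schönhuth and H. Jaeger. Characterization of ergodic hidden Markov sources. *IEEE Transactions on Information Theory*, 55(5):2107–2118, 2009.

[16] A. Tarski. *A Decision Method for Elementary Algebra and Geometry.* University of California Press, 1951.

[17] E. Wiewiora. *Modeling probability distributions with predictive state representations.* PhD thesis, University of California, San Diego, 2007.
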